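# Over-the-Air Majority Vote with Selfish Devices: Equilibrium and Convergence Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *one-bit broadband digital aggregation* (OBDA), edge devices transmit the signs of their gradients simultaneously, and the server updates the model using the sign of the received sum. The server cannot check what any one device has sent. We ask what this receiver learns when each device transmits whatever best reduces its own loss, net of a price on energy. Amplitudes add in the channel and energy is quadratic in amplitude, so the devices are playing *quadratic voting*. We determine the large-population law of the vote in every equilibrium, for non-identical devices. The vote follows the mean gradient, but with exactly half of its margin. With $K$ devices and $N$ rounds, the average gradient norm is then $O(N^{-1/2}+(NK)^{-1/4}+K^{-1})$ on heterogeneous data, over both Gaussian and Rayleigh fading channels. Obedient devices can stall at a constant. The order $1/K$ is attained, and we find the coefficient of the residual bias. The halving also shows that the known asymptotic efficiency of quadratic voting is not uniform: its worst-case limit is an explicit constant, approximately $0.912$.

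## I. Introduction

*Federated edge learning* (FEEL) trains a common model on data held by many wireless devices. To relieve its uplink bottleneck, Zhu, Du, Gündüz and Huang [1] proposed OBDA, which lets the *multiple access channel* (MAC) count the majority vote of signSGD [2]. Their analysis shows that the effects of noise, fading and channel estimation errors diminish as devices are added.

The principle of one device, one vote is not enforced in this design. Each device already applies its own power-control coefficient, and the server observes only the superposition. A device can therefore vote loudly on the coordinates that matter to its own data and save energy on the others. In this work, we determine what is learned when all devices do so.

### A. Majority Vote over a MAC

On heterogeneous data, a majority of signs follows a median of the local gradients, which may oppose their mean [3]. Remedies include added noise [3], randomized signs [4], and weighted or withheld votes [5]. Even unbiased randomized signs can leave a biased majority [6]. All these schemes prescribe the transmitter and assume compliance. Work on non-compliant devices has considered Byzantine attacks [7] and the decision whether to participate [8], [9]. We know of no equilibrium analysis of the transmitted amplitudes in an over-the-air vote.

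### B. Quadratic Voting

In *quadratic voting* (QV), a voter pays $x^2$ for $x$ votes. If all voters perceive the same chance of being pivotal, they buy votes in proportion to their values, and the outcome maximizes total value. This argument goes back to Hylland and Zeckhauser [10]; see also [11]. QV has been proposed as a software aggregation rule for federated learning [12]. In OBDA, the channel supplies it.

The closest work is that of Lalley and Weyl [13]. They prove asymptotic efficiency of symmetric equilibria when values are drawn independently from one fixed, smooth, compactly supported density. They also identify the $K^{-1/4}$ scale of the votes when the mean value is zero, and the appearance of rare extreme voters when it is not. Efficiency with several alternatives is studied in [14], and finite-population bounds for pure equilibria with known values are given in [15]. Heuristic and numerical studies include [16], [17].

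For a fixed value distribution, the expected total value is either zero or of order $\sqrt K$ standard deviations. A learning algorithm drives the mean gradient toward zero, so its final accuracy is decided between these two cases. The results above do not determine the vote in that range.

### C. Contributions and Organization

Let $G$ and $S^2$ be the mean and variance of the total value at stake on one coordinate. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Votes proportional to values would give the outcome $v=1$ with probability about $\Phi(G/S)$. We prove that, uniformly over all equilibria and all $G$,

$$\mathbb P(v=1)=\Phi\!\left(\frac{G}{2S}\right)+o(1). \tag{1}$$

Equilibria may be mixed and asymmetric. Values may be non-identical, discrete or unbounded. The consequences are as follows.

- **Gaussian MAC:** Selfish devices learn the average loss on heterogeneous data, with a linear speedup in $K$, down to a gradient floor of order $1/K$.
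- **Fading MAC:** The same holds under Rayleigh fading, although no device inverts its channel. An example shows that the floor is attained.
- **Efficiency of QV:** We obtain the limiting efficiency as an explicit function of $G/S$. The two efficiency statements of [13] are its values at $0$ and $\infty$. It is strictly below one in between.

The factor $1/2$ is an *underdog effect*: the side expected to lose is more likely to be pivotal and spends more. Such effects are familiar from costly voting [18] and are discussed for QV under aggregate uncertainty in [16]. Our contribution is its exact size in every equilibrium with independent values. The proof also uses the known principle that conditioning barely changes most of a family of independent variables [19], in its relative-entropy form [20].

*Organization:* Section II introduces the models, and Section III analyzes the voting game. Sections IV and V treat convergence over Gaussian and fading channels. Section VI compares selfish and obedient devices, and Section VII concludes.

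## II. Learning and Communication Models

### A. Learning Model

Device $k\in\{1,\dots,K\}$ has a local loss $F_k$ on $\mathbb R^q$, and the global loss is $F=\frac1K\sum_kF_k$. In round $n$, the device privately computes a stochastic gradient $\mathbf g_k$ of $F_k$ at the common model $\mathbf w^{(n)}$. Given the past, the gradients are independent across devices. The server broadcasts a vector $\mathbf v^{(n)}\in\{\pm1\}^q$, and

$$\mathbf w^{(n+1)}=\mathbf w^{(n)}-\eta\,\mathbf v^{(n)}. \tag{2}$$

### B. Communication Model

Device $k$ sends $s_{k,i}\in\mathbb C$ for coordinate $i$. The server uses the decoder of [1]:

$$v_i=\operatorname{sign}\Big(\operatorname{Re}\sum_kh_{k,i}s_{k,i}+z_i\Big),\qquad z_i\sim\mathcal N(0,\sigma_z^2),\quad \sigma_z>0. \tag{3}$$

Over the *additive white Gaussian noise* (AWGN) channel, $h_{k,i}=1$. Under fading, $h_{k,i}\sim\mathcal{CN}(0,1)$, independently across devices and of the gradients and the past. The noise is independent of everything else. Each device knows its own channel.

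An *obedient* device sends $\operatorname{sign}(g_{k,i})$ using truncated channel inversion [1]. It is silent in deep fades and active with a fixed probability $\alpha$.

A *selfish* device chooses $\mathbf s_k$, possibly at random, to maximize its expectation of

$$\mathbf g_k^{T}\mathbf v-\lambda\|\mathbf s_k\|^2 . \tag{4}$$

The first term is the first-order decrease of its loss per unit learning rate. The fixed price $\lambda>0$ replaces the long-term power constraint of [1]. We assume that in each round the devices play a Bayes–Nash equilibrium of (4). It may be any equilibrium, selected as a function of the past.

## III. OBDA as a Voting Game

### A. Equilibrium Transmitter

The payoff (4) separates over coordinates, so we fix one and drop the index $i$. Define the *stake*, the *amplitude* and the rescaled noise by

$$u_k=|h_k|^2g_k,\qquad x_k=\sqrt\lambda\operatorname{Re}(h_ks_k),\qquad \zeta=\sqrt\lambda\,z .$$

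Put $X=\sum_kx_k$ and $X_{-k}=X-x_k$, so that $v=\operatorname{sign}(X+\zeta)$. The cheapest symbol producing $x_k$ costs $x_k^2/|h_k|^2$. After a positive affine change of its payoff, device $k$ therefore maximizes

$$u_k\,\mathbb P(x+X_{-k}+\zeta>0)-x^2/2 \tag{5}$$

over $x\in\mathbb R$. This is the QV game. An *equilibrium* is a family of independent pairs $(u_k,x_k)$ in which each $x_k$ almost surely maximizes (5).

For the analysis, $\zeta$ may have any density $\psi$ that is even, nonincreasing on $[0,\infty)$, and a Schwartz function. This covers Gaussian noise and the compactly supported smoothing used in [13].

Equilibria exist when the stakes are integrable. Amplitudes above $\sqrt{2|u_k|}$ are worse than silence, so we may write $x_k=b_k\sqrt{2|u_k|}$ with $b_k\in[-1,1]$. A game with independent types, compact metric action sets, and integrably bounded payoffs that are continuous in the actions has a mixed equilibrium [21].

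Define the *pivot densities*

$$p_k(x)=\mathbb E\,\psi(x+X_{-k}),\qquad p=\mathbb E\,\psi(X)=\mathbb E\,p_k(x_k).$$

As in [13], the first-order condition for (5) is $x_k=u_kp_k(x_k)$. We have $p>0$, since otherwise all amplitudes would vanish, giving $p=\psi(0)$. With $r_k=p_k(x_k)/p$, the condition reads

$$x_k=p\,u_kr_k,\qquad\text{that is,}\qquad s_k=\frac{p\,r_k}{\sqrt\lambda}\,\bar h_k\,g_k . \tag{6}$$

**Remark 1 (Is OBDA an equilibrium?).** With Gaussian noise, $p_k>0$, so the amplitude determines the stake through $u_k=x_k/p_k(x_k)$. A selfish device thus never quantizes its stake, and never stays silent when its stake is nonzero.

### B. Receiver Output

Let $U=\sum_ku_k$, and denote its mean, variance and third cumulant by $G$, $S^2$ and $\kappa$. Let $m=\mathbb EX/p$. Exactly proportional voting would give $m=G$. The following identity is the source of the factor $1/2$.

**Lemma 1.** *In every equilibrium,*

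$$2m=G-\sum_k\mathbb E\big[u_k(r_k-1)^2\big]+\frac{\mathbb E[X\psi(X)]}{p^2}. \tag{7}$$

*Proof:* By (6), $\sum_k\mathbb E[u_kr_k]=m$. Since $p\,r_k=\mathbb E[\psi(X)\mid u_k,x_k]$, we also have

$$\sum_k\mathbb E[u_kr_k^2]=\frac1p\sum_k\mathbb E[x_kr_k]=\frac{\mathbb E[X\psi(X)]}{p^2}.$$

Expanding $(r_k-1)^2$ gives (7). $\square$

The main work is to show that the last two terms of (7) are small unless the vote is a landslide, and that a landslide always goes the right way.

**Theorem 1.** *Fix $\psi$ and constants $A,B,c_0>0$. Suppose that*

$$\mathbb E\exp\sqrt{|u_k|/B}\le4\ \text{ for all }k,\qquad S^2\ge c_0K. \tag{8}$$

*For all sufficiently large $K$, every equilibrium has the following properties. The threshold on $K$ and all error bounds depend only on $\psi,A,B,c_0$.*

*(a) For every $G$,*

$$\big|\mathbb P(v=1)-\Phi(G/2S)\big|\le K^{-1/50}.$$

*(b) If $|G|\le AS$, the error in (a) is $O(K^{-1/2})$. Moreover,*

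$$p^2S=\varphi(G/2S)+O(K^{-1/4}),\qquad r_k=1+O\Big(\frac{1+|u_k|}{\sqrt K}\Big),$$

*and $v=\operatorname{sign}(U-G/2)$ with probability $1-o(1)$.*

*(c) If $|G|\le A$, then*

$$\mathbb E\,v=\frac{1}{\sqrt{2\pi}\,S}\Big(G-\frac{\kappa}{3S^2}\Big)+O(1/K).$$

*Proof:* See Appendices A–D. $\square$

**Remark 2 (Effect of selfishness).** By (6) and (b), in a close vote each device sends essentially its analog gradient by conjugate beamforming, with average energy $O(K^{-1/2})$. Its relative departure from proportional voting is only of order $K^{-1/2}$. These departures all favor the underdog, and together they move the decision threshold from $0$ to $G/2$. Neither the noise level nor the energy price appears in the limiting law.

**Corollary 1.** *Under (8), uniformly over all equilibria, $\mathbb E[Uv]/\mathbb E|U|=e(G/S)+o(1)$, where*

$$e(\tau)=\frac{\tau\,(2\Phi(\tau/2)-1)+2\varphi(\tau/2)}{\tau\,(2\Phi(\tau)-1)+2\varphi(\tau)} .$$

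*Proof:* See Appendix D. $\square$

We have $e(0)=e(\pm\infty)=1$, and $e(\tau)<1$ elsewhere. The worst-case limiting efficiency of QV is therefore exactly $\min_\tau e(\tau)$. Numerical evaluation gives about $0.912$, near $|\tau|=1.6$.

## IV. Convergence Analysis over AWGN Channels

### A. Basic Assumptions

The first two assumptions are taken from [1].

**Assumption 1 (Bounded loss).** $F(\mathbf w)\ge F^*$ for all $\mathbf w$.

**Assumption 2 (Smoothness).** There is a nonnegative vector $\mathbf L$ such that, for all $\mathbf w$ and $\mathbf d$,

$$F(\mathbf w+\mathbf d)\le F(\mathbf w)+\nabla F(\mathbf w)^T\mathbf d+\tfrac12\textstyle\sum_iL_id_i^2 .$$

In [1], all stochastic gradients have the same mean and symmetric unimodal noise. We drop both requirements and impose a tail bound.

**Assumption 3 (Heterogeneous gradients).** At every $\mathbf w$, $\mathbb E\,\mathbf g_k=\nabla F_k(\mathbf w)$ and $\mathbb E\exp(|g_{k,i}|/B)\le2$ for all $k,i$.

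### B. Convergence Analysis

Let $\Delta=F(\mathbf w^{(0)})-F^*$, and set $\eta=\sqrt{2\Delta/(\|\mathbf L\|_1N)}$. The mini-batch size need not grow with $N$. Write

$$\Gamma_N=\frac1N\sum_{n=0}^{N-1}\mathbb E\|\nabla F(\mathbf w^{(n)})\|_1,\qquad E_N=\sqrt{\frac{2\|\mathbf L\|_1\Delta}{N}} .$$

**Theorem 2.** *Consider selfish devices over the AWGN channel under Assumptions 1–3. Suppose that $\frac1K\sum_k\operatorname{Var}(g_{k,i})\ge c_0$ for all $i$ and $\mathbf w$. There are $C$ and $K_0$, depending only on $B$, $c_0$ and $\lambda\sigma_z^2$, such that for $K\ge K_0$ and every sequence of equilibria,*

$$\Gamma_N\le C\left(E_N+\frac{\sqrt{qE_N}}{K^{1/4}}+\frac qK\right). \tag{9}$$

*Furthermore, if $\mathbb E\,v_i=0$ in some equilibrium at $\mathbf w$, then*

$$\partial_iF(\mathbf w)=\frac{\kappa_i}{3KS_i^2}+O(K^{-3/2}), \tag{10}$$

*where $S_i^2$ and $\kappa_i$ are the variance and third cumulant of $\sum_kg_{k,i}$.*

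*Proof:* See Appendix E. $\square$

**Remark 3 (Effect of heterogeneity).** The middle term of (9) scales as $(NK)^{-1/4}$, which is a linear speedup in the number of devices. The local gradients may disagree by a constant amount. By (10), the leading bias that remains is set by the skewness of the total stake and is $O(1/K)$.

## V. Convergence Analysis over Fading Channels

Under fading, amplitude is cheap for a device with a strong channel, so the stake carries the weight $|h_k|^2$. This weight has mean one and adds variance. The next result therefore also covers full-batch gradients.

**Theorem 3.** *Consider selfish devices over the fading channel under Assumptions 1–3. Suppose that $\frac1K\sum_k\mathbb E\,g_{k,i}^2\ge c_0$ for all $i$ and $\mathbf w$. Then the conclusions of Theorem 2 hold with*

$$S_i^2=\sum_k\big(2\mu_{k,2}-\mu_{k,1}^2\big),\qquad \kappa_i=\sum_k\big(6\mu_{k,3}-6\mu_{k,1}\mu_{k,2}+2\mu_{k,1}^3\big),$$

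*where $\mu_{k,d}=\mathbb E\,g_{k,i}^d$.*

*Proof:* See Appendix E. $\square$

**Remark 4 (Effect of path loss).** Suppose that device $k$ has mean channel gain $\beta_k$ and price $\lambda_k$, both bounded above and below. Its mean stake is then proportional to $(\beta_k/\lambda_k)\,\partial_iF_k$. The same argument applies to the weighted loss $\frac1K\sum_k(\beta_k/\lambda_k)F_k$, provided it satisfies Assumptions 1 and 2. Selfish devices average out fading, but they do not compensate for path loss.

## VI. Performance Comparison

The following comparisons are analytical.

### A. Homogeneous Data

Let $g_k\sim\mathcal N(g,\sigma^2)$ with $g=O(K^{-1/2})$. Say that a scheme has *effective population* $K_e$ if $\mathbb P(v=1)=\Phi(\sqrt{K_e}\,g/\sigma)+o(1)$. The first two rows below follow from the central limit theorem, and the third from Theorem 1.

| Transmitters | AWGN | Rayleigh fading |
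|---|---|---|
| Obedient OBDA | $2K/\pi$ | $2\alpha K/\pi$ |
| Prescribed $s_k=\bar h_kg_k$ | $K$ | $K/2$ |
| Selfish, any equilibrium | $K/4$ | $K/8$ |

The majority-vote gain of [1] thus survives selfishness, up to an exact constant.

### B. Heterogeneous Data

Take $q=1$, full-batch gradients and Rayleigh fading, with $K$ a large multiple of three. Let $F_k'(w)$ equal $w+1$ for two thirds of the devices and $w-2$ for the others, clipped to $[-4,4]$. The hypotheses of Theorem 3 hold, and $F'(w)=w$ on $[-2,3]$.

With obedient devices, $\mathbb E\,v>0$ for $w>-1$ and $\mathbb E\,v<0$ for $w<-1$. The model is driven to $w=-1$, where $|F'|=1$ for every $K$.

With selfish devices, $S^2=2K$ and $\kappa=-4K$ at $w=0$. By (10), the expected update can vanish only at

$$w=-\frac{2}{3K}+O(K^{-3/2}).$$

This example also shows that the order $1/K$ in (9) cannot be improved. Parts (a)–(c) of Theorem 1 give $\mathbb E\,v\ge cK^{-1/2}$ for all $w\ge-1/(3K)$, with some $c>0$. Apply the descent inequality of Assumption 2 to $V(w)=\frac12\big(w+\frac1{3K}\big)_+^2$ and sum over the rounds. This gives $\frac1N\sum_n\mathbb E\,V'(w^{(n)})\to0$ as $N\to\infty$. Since $|F'|\ge\frac1{3K}-V'$, we obtain $\liminf_N\Gamma_N\ge1/(3K)$.

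## VII. Concluding Remarks

When devices pay for their own energy, the OBDA receiver runs a quadratic vote. In every equilibrium, the vote follows the mean gradient with half of its margin. This costs a factor of four in effective population and leaves a bias of order $1/K$.

The results have three limitations. They are asymptotic, and the threshold on $K$ produced by our proof is far beyond practical sizes. The devices optimize one round at a time. They also have correct beliefs about the distribution of the others' total amplitude, and we have not shown how those beliefs are learned. Hard power budgets and imperfect channel estimates are further directions for future work.

## Appendix

Throughout, $K$ is large and $\ell=\ln K$. Positive constants $c,C$ depend only on $\psi,A,B,c_0$. A quantity is *negligible* if it is $O(K^{-n})$ for every $n$. By (8), the stakes have uniformly bounded moments of each order, and $S\asymp\sqrt K$. With $M=\ell^3$, the event $|u_k|>M$ has negligible probability and contributes negligibly to each moment. We write

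$$a=pS,\qquad \epsilon=p^2S,\qquad Z\sim\mathcal N(0,1),\qquad \mathrm j=\sqrt{-1}.$$

We use two forms of the Berry–Esseen theorem [22, Ch. 3]. Let $Y$ be a sum of at most $K$ independent variables with uniformly bounded third absolute moments, and suppose $\operatorname{Var}Y\asymp K$. Let $Y^*$ be normal with the same mean and variance. Then their distribution functions differ by $O(K^{-1/2})$, and $|\mathbb EH(Y)-\mathbb EH(Y^*)|\le C\operatorname{Lip}(H)$ for every Lipschitz function $H$.

### A. Bounds Valid in Every Equilibrium

Since $p_k\le\psi(0)$, the Cauchy–Schwarz inequality gives $\mathbb E|x_k|\le C\sqrt p$. As $\psi$ is Lipschitz, $p\ge\psi(0)-CK\sqrt p$. Hence

$$p\ge cK^{-2}. \tag{11}$$

Define the *tie measure* $\mathbb Q$ by $d\mathbb Q/d\mathbb P=\psi(X)/p$. This density and every $r_k$ are at most $CK^2$, so negligible events remain negligible under $\mathbb Q$. The marginal of $(u_k,x_k)$ under $\mathbb Q$ has density $r_k$. In particular, $m=\mathbb E_{\mathbb Q}U$.

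Let $D(r)=r\ln r-r+1$. Independence gives $\mathbb E\prod_kr_k=1$, so Jensen's inequality yields $\mathbb E_{\mathbb Q}\ln\big(p\prod_kr_k/\psi(X)\big)\le0$. Therefore

$$\sum_k\mathbb E\,D(r_k)=\sum_k\mathbb E_{\mathbb Q}\ln r_k\le\ln\frac{\psi(0)}p\le C\ell. \tag{12}$$

The elementary bound $D(r)\ge(r-1)^2/(r+2)$ gives $(r-1)^2\le4D(r)$ for $r\le2$, and $r-1\le4D(r)$ for $r>2$.

Put $W_k=u_k(r_k-1)$ and $R=\sum_k(W_k-\mathbb EW_k)$. Split $W_k$ over the events $\{|u_k|\le M,\ r_k\le2\}$, $\{|u_k|\le M,\ r_k>2\}$ and $\{|u_k|>M\}$. By (12), the first centered sum has $L^2$ norm at most $CM\sqrt\ell$, and the second has $L^1$ norm at most $CM\ell$. The third has negligible $L^1$ norm. Together with (6), this gives

$$X/p=m+(U-G)+R,\qquad \mathbb E|R|\le C\ell^4. \tag{13}$$

The Berry–Esseen theorem for $U$ now implies

$$\big|\mathbb EH(X)-\mathbb EH(pm+aZ)\big|\le C\ell^4p\operatorname{Lip}(H). \tag{14}$$

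Take $H(x)=\psi(x/\ell^5)$, which dominates $\psi$ and has integral $\ell^5$. Then (14) gives $p\le\ell^5/a+Cp/\ell$. Thus $\epsilon\le2\ell^5$, and

$$p\le K^{-1/5}. \tag{15}$$

### B. Contested Equilibria

**Lemma 2.** *If $\epsilon\ge K^{-1/10}$, then $\epsilon\le C$ and*

$$\mathbb P(v=1)=\Phi(G/2S)+O(\epsilon^{-4}K^{-1/2}),$$

$$\epsilon=\varphi(G/2S)+O(\epsilon^{-4}K^{-1/2}+K^{-1/4}).$$

*Proof:* We first show that the pivot densities are smooth. At least $cK$ stakes have variance at least $c_0/2$. By (12), all but $\sqrt K$ indices satisfy $\mathbb ED(r_k)\le C\ell/\sqrt K$. For those indices, $x_k/p-u_k\to0$ in probability, uniformly.

Let $x_k'$ be an independent copy of $x_k$. Apply the Paley–Zygmund and Markov inequalities to the difference of two independent copies of $u_k$. It follows that there is a constant $c_1>0$ such that at least $cK$ indices satisfy

$$\mathbb P\big(c_1\le|x_k-x_k'|/p\le1/c_1\big)\ge c_1 .$$

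For these indices and $|\xi|\le c_1/p$,

$$1-|\mathbb Ee^{\mathrm j\xi x_k}|^2=\mathbb E\big[1-\cos\xi(x_k-x_k')\big]\ge cp^2\xi^2 .$$

Consequently, for $Y=X$ or $Y=X_{-k}$ with any $k$,

$$|\mathbb Ee^{\mathrm j\xi Y}|\le e^{-ca^2\xi^2}\qquad\text{for }|\xi|\le c_1/p. \tag{16}$$

By Fourier inversion,

$$p_k(x)=\frac1{2\pi}\int e^{\mathrm j\xi x}\,\mathbb Ee^{\mathrm j\xi X_{-k}}\,\hat\psi(\xi)\,d\xi .$$

Frequencies above $c_1/p$ contribute negligibly, by (15) and the rapid decay of $\hat\psi$. The same argument applies to the derivatives of $p_k$, and to the odd function $x\psi(x)$, whose transform is $O(|\xi|)$. We obtain

$$\|p_k^{(d)}\|_\infty\le Ca^{-d-1}\quad(d=0,1,2),\qquad |\mathbb E[X\psi(X)]|\le Ca^{-2}. \tag{17}$$

In particular, $\epsilon=pa\le C$ and $|x_k|\le C|u_k|/a$. Since $p=\mathbb Ep_k(x_k)$ and $a^3p=\epsilon^2S$,

$$|r_k-1|\le\frac{\|p_k'\|_\infty\,(|x_k|+\mathbb E|x_k|)}{p}\le\frac{C(1+|u_k|)}{\epsilon^2S}. \tag{18}$$

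Substituting (17) and (18) into Lemma 1 and the definition of $R$ gives

$$m=G/2+O(\epsilon^{-4}),\qquad \mathbb ER^2=O(\epsilon^{-4}). \tag{19}$$

By (18), the variables $x_k/p$ have uniformly bounded moments. By (13) and (19), their sum has standard deviation $S_1=S+O(\epsilon^{-2})$. Apply the Berry–Esseen theorem to this sum. As $\psi$ has bounded variation,

$$\mathbb P(v=1)=\mathbb E\,\Phi\Big(\frac{m+\zeta/p}{S_1}\Big)+O(K^{-1/2}),$$

$$p=\frac1{pS_1}\,\mathbb E\,\varphi\Big(\frac{m+\zeta/p}{S_1}\Big)+O(K^{-1/2}).$$

Since $\mathbb E\zeta=0$, deleting $\zeta$ changes each expectation by $O(a^{-2})=O(1/(\epsilon S))$. Replacing $(m,S_1)$ by $(G/2,S)$ changes each by $O(\epsilon^{-4}/S)$, because $(1+|x|)\varphi(x)$ and $(1+|x|)\varphi'(x)$ are bounded. Multiplying the second equation by $pS$ and using $p\le CK^{-1/4}$ completes the proof. $\square$

### C. Landslide Equilibria

**Lemma 3.** *If $\epsilon<K^{-1/10}$ and $m\ge0$, then $\mathbb P(v=1)\ge1-K^{-1/20}$ and $G\ge0.4\,S\sqrt\ell$. The symmetric statement holds for $m\le0$.*

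*Proof:* Here $p\le CK^{-3/10}$. Put $t=m/S$.

*Step 1: the outcome is nearly certain.* By (14), $\mathbb E\psi(a(t+Z))\le C\ell^4p$. Since $\psi$ is bounded below near zero, the left side is at least $c\min(1,1/a)\,\varphi(t+1)$. Thus $\varphi(t+1)\le C\ell^4\max(p,\epsilon)$, which implies

$$t\ge0.44\sqrt\ell. \tag{20}$$

By (13) and the Berry–Esseen theorem, $\mathbb P(X\le0)\le\Phi(1-t)+C\ell^4K^{-1/2}$. For $x\ge0$, monotonicity gives $\int_x^\infty\psi\le\sqrt{\psi(x)}\int\sqrt\psi$. Hence $\mathbb P(|\zeta|\ge|X|)\le C\sqrt p$. These two bounds prove the first claim.

For the second claim, it suffices by (20) to show that $m-G=\mathbb E_{\mathbb Q}[U-G]\le0.04\,S\sqrt\ell$. Set

$$\delta=K^{-1/10000},\qquad \mathcal A=\{U-G>0.03\,S\sqrt\ell\}.$$

The Berry–Esseen theorem gives $\mathbb P(\mathcal A)\le\delta^4$. The same bound holds conditionally on any one pair $(u_k,x_k)$ with $|u_k|\le M$. Call device $k$ *loud* if $|u_k|\le M$ and $p\,r_k>\delta^2$.

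*Step 2: ties with a loud device.* By (12), $\sum_k\mathbb P(k\text{ is loud})\le C\ell p/\delta^2$. A union bound gives

$$\mathbb Q(\mathcal A,\ \text{some device is loud})\le\frac{\psi(0)}p\cdot\frac{C\ell p}{\delta^2}\cdot\delta^4\le C\ell\delta^2. \tag{21}$$

*Step 3: ties with no loud device.* Let $W_k'=W_k\mathbf 1\{|u_k|\le M,\ p\,r_k\le\delta^2\}$. By (12) and the bounds on $D$,

$$|pW_k'|\le M\delta^2,\qquad \sum_k\mathbb E(pW_k')^2\le CM^2\ell p\le K^{-1/4},\qquad p\sum_k\mathbb E|W_k-W_k'|\le\delta .$$

Bernstein's inequality shows that $|p\sum_k(W_k'-\mathbb EW_k')|>\delta$ has negligible probability. Outside a negligible event, the absence of loud devices therefore implies $|pR|\le2\delta$. If $\mathcal A$ also occurs, (13) gives

$$X\ge x_*-3\delta,\qquad\text{where }x_*=pm+2a+\delta .$$

Chebyshev's inequality for $U$ and Markov's inequality for $R$ give $\mathbb P(|X|\le x_*)\ge1/2$. Hence $\psi(x)\le2p$ for all $x\ge x_*$.

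We extend this bound slightly to the left. For $0\le d\le3\delta$, the $n$-th finite difference satisfies

$$\Big|\sum_{l=0}^n(-1)^l\binom nl\psi\big(x_*+(l-1)d\big)\Big|\le\|\psi^{(n)}\|_\infty\,d^n .$$

Take $n=20000$, so that $\delta^n=K^{-2}\le Cp$ by (11). All terms with $l\ge1$ are $O(p)$, and so $\psi(x_*-d)\le Cp$. Thus $d\mathbb Q/d\mathbb P\le C$ whenever $X\ge x_*-3\delta$, and

$$\mathbb Q(\mathcal A,\ \text{no device is loud})\le C\delta^4. \tag{22}$$

*Step 4: conclusion.* By (21) and (22), $\mathbb Q(\mathcal A)\le\delta$. Hoeffding's inequality for the stakes truncated at $M$ gives $|U-G|\le\ell^4S$ outside a negligible event. That event contributes negligibly to $\mathbb E_{\mathbb Q}|U-G|$, by (11) and the Cauchy–Schwarz inequality. Therefore

$$\mathbb E_{\mathbb Q}[U-G]\le0.03\,S\sqrt\ell+\delta\ell^4S+o(1)\le0.04\,S\sqrt\ell .\qquad\square$$

### D. Proof of Theorem 1 and Corollary 1

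*Part (a).* In the case of Lemma 2, the error is $O(K^{-1/10})$. In the case of Lemma 3 with $m\ge0$, we have $1-\Phi(G/2S)\le e^{-0.02\ell}=K^{-1/50}$. Both $\mathbb P(v=1)$ and $\Phi(G/2S)$ then lie in $[1-K^{-1/50},1]$. The case $m\le0$ is symmetric.

*Part (b).* If $|G|\le AS$, Lemma 3 excludes $\epsilon<K^{-1/10}$. Lemma 2 then gives $\epsilon\ge\varphi(A/2)/2$. Using this lower bound in Lemma 2 and (18) gives the three estimates.

By (13) and (19), $(X+\zeta)/p-(U-G/2)$ has $L^2$ norm $O(K^{1/4})$. By the Berry–Esseen theorem, $\mathbb P(|U-G/2|\le K^{1/3})\to0$. Hence $v=\operatorname{sign}(U-G/2)$ with probability $1-o(1)$.

*Part (c).* Now $m=O(1)$ and $a\asymp1/p\asymp K^{1/4}$. Let $Y=X$ or $Y=X_{-k}$. By (18), $Y/p$ has mean $m_Y=O(1)$, variance $S^2+O(\sqrt K)$, and third cumulant $\kappa+O(\sqrt K)$. Expand the logarithm of its characteristic function at $\xi/S$ to third order, with remainder $O(\xi^4/K)$. For $|\xi|\le\ell$, this gives

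$$\operatorname{Im}\mathbb Ee^{\mathrm j\xi Y/a}=e^{-\xi^2/2}\Big(\frac{m_Y\xi}S-\frac{\kappa\xi^3}{6S^3}\Big)+O\Big(\frac{|\xi|e^{-\xi^2/4}}K\Big). \tag{23}$$

In the inversion integrals below, the range $|\xi|>\ell$ is negligible by (16) and the decay of $\hat\psi$ and $\hat\psi'$.

Both $p_k'(0)$ and $\mathbb E[X\psi(X)]$ are expectations of odd functions, so their inversion integrals involve only the imaginary part (23). Each is therefore $O(a^{-2}K^{-1/2})=O(1/K)$. Taylor's formula, with $\|p_k''\|_\infty\le Ca^{-3}$ and $|x_k|\le C|u_k|/a$, improves (18) to

$$|r_k-1|\le C(1+u_k^2)/K .$$

Lemma 1 now gives $m=G/2+O(K^{-1/2})$. Finally, $\hat\psi(\xi/a)=1+O(\xi^2K^{-1/2})$, so the inversion formula for the sign and (23) yield

$$\mathbb E\,v=\frac2\pi\int_0^\infty\operatorname{Im}\mathbb Ee^{\mathrm j\xi X/a}\;\hat\psi(\xi/a)\,\frac{d\xi}\xi=\sqrt{\frac2\pi}\Big(\frac mS-\frac\kappa{6S^3}\Big)+O(1/K).$$

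This proves (c). $\square$

*Corollary 1.* It suffices to consider sequences along which $G/S\to\tau\in[-\infty,\infty]$. If $\tau$ is finite, then $U/S$ is bounded in $L^2$ and converges in law to $\tau+Z$. By (b), the efficiency tends to

$$\frac{\mathbb E[(\tau+Z)\operatorname{sign}(Z+\tau/2)]}{\mathbb E|\tau+Z|}=e(\tau).$$

If $\tau$ is infinite, use $\mathbb E[Uv]\ge G\,\mathbb Ev-S$ and $\mathbb E|U|\le|G|+S$. By (a), the efficiency tends to one, as does $e(G/S)$. $\square$

### E. Proof of Theorems 2 and 3

Condition on the past, fix a coordinate, and write $g=\partial_iF(\mathbf w^{(n)})$. In both channel models $\mathbb E|h_k|^2=1$, so $G=Kg$. Also,

$$\sqrt{|u_k|/B}\le\tfrac12|h_k|^2+\tfrac12|g_k|/B ,$$

so Assumption 3 gives the tail bound in (8). Under fading, $\mathbb E|h_k|^{2d}=d!$ gives the stated formulas for $S_i^2$ and $\kappa_i$, and $S_i^2\ge\sum_k\mu_{k,2}$. Thus (8) holds in both cases.

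If $|G|>S$, Theorem 1(a) gives $g\,\mathbb Ev\ge|g|/4$. If $|G|\le S$, Theorem 1(b) gives $g\,\mathbb Ev\ge c\sqrt K\,g^2-C|g|/\sqrt K$. Completing the square in the second case, we obtain in both cases

$$g\,\mathbb Ev\ge\frac{c\,g^2}{|g|+K^{-1/2}}-CK^{-3/2}. \tag{24}$$

Apply Assumption 2 to the update (2) and sum over the rounds. By Assumption 1,

$$\frac1N\sum_n\mathbb E\big[\nabla F(\mathbf w^{(n)})^T\mathbf v^{(n)}\big]\le\frac\Delta{\eta N}+\frac{\eta\|\mathbf L\|_1}2=E_N .$$

Insert (24), and apply the Cauchy–Schwarz inequality over coordinates, rounds and outcomes:

$$\frac{\Gamma_N^2}{\Gamma_N+qK^{-1/2}}\le T,\qquad T=C\big(E_N+qK^{-3/2}\big).$$

Hence $\Gamma_N\le T+\sqrt{TqK^{-1/2}}$, which gives (9).

Now suppose $\mathbb Ev=0$. Theorem 1(a) gives $|G|\le S$, and part (b) then gives $G=O(1)$. Part (c) gives $G=\kappa/(3S^2)+O(K^{-1/2})$. Dividing by $K$ proves (10). $\square$
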